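# A Supporting-Line Proof of the IISE Cost Bound for Multi-Fidelity Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-fidelity best-arm identification, each arm can be sampled through cheap biased simulators or through an expensive exact one. Poiani, Metelli and Restelli introduced the algorithm IISE for this problem. Under an assumption linking costs and biases, they proved that it pays for each suboptimal arm only the price of that arm's most convenient fidelity, up to logarithmic factors and the rounding of sample sizes. We give a short proof of this theorem for the same algorithm, thresholds and assumption, with explicit constants. A single supporting-line inequality shows both that an arm does not outlive its most convenient fidelity and that the earlier fidelities are affordable. The same inequality shows that the assumption can be dropped if IISE is run on a suitable subset of the fidelities, at a constant-factor loss in the complexity term.

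## 1 Introduction

A learner with several simulators must decide how long to trust a cheap one before paying for a better one. Iterative Imprecise Successive Elimination (IISE) [1] visits the fidelities from the cheapest to the most expensive, and leaves each one when its confidence radius reaches a threshold. Let $\lambda_m$ and $\xi_m$ be the cost and the maximum bias of fidelity $m$, and let $\Delta_i$ be the gap of arm $i$. For $\sigma^2$-subgaussian rewards, and under Assumption 1 below, the main theorem of [1] (their Theorem 3) states that with probability at least $1-\delta$ IISE returns the best arm at cost

$$
c(\tau)\le \widetilde O\Big(\sum_{i=2}^K H_i\Big)\le \widetilde O\Big(\sum_{i=2}^K\frac{\lambda_M\sigma^2}{\Delta_i^2}\Big),
\qquad
H_i:=\min_{m:\,\Delta_i>4\xi_m}\frac{\lambda_m\sigma^2}{(\Delta_i-4\xi_m)^2}. \tag{1}
$$

The proof in [1] starts from the first phase $m_i$ in which arm $i$ is guaranteed to be eliminated. It shows by contradiction that $m_i$ attains the minimum in (1). A second argument then handles the earlier phases: it finds the gaps at which fidelity $m_i-1$ is cheaper than fidelity $m_i$, checks that an auxiliary gap is among them, and transfers the estimate back to $\Delta_i$.

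**Contributions.** We start from the minimizer instead, and both arguments become unnecessary. Draw fidelity $m$ as the point $(\sqrt{\lambda_m},4\xi_m)$. The definition of $H_i$ says that the line through $(0,\Delta_i)$ with slope $-\sigma/\sqrt{H_i}$ supports these points from below, and touches them at the minimizer. The thresholds of IISE are rescaled slopes of chords between the points. Chords arriving at the contact point descend at least as steeply as the line, and chords leaving it descend at most as steeply. The proof needs nothing else about the thresholds.

Section 2 fixes the notation. Section 3 proves the theorem, using only the subgaussian tail bound as an external fact, and then discusses Assumption 1. Section 4 obtains the near-optimal and order-aware variants of [1] by substitution. The lower bound of [1] is a separate result, which we neither use nor reprove.

## 2 Notation

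Table 1 lists the quantities that define the problem.

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $K\ge2$, $M\ge1$ | Numbers of arms and of fidelities |
| $\delta\in(0,1)$ | Allowed failure probability |
| $\mu_{i,m}$ | Mean of arm $i$ at fidelity $m$; samples are independent and $\sigma^2$-subgaussian |
| $0<\lambda_1<\dots<\lambda_M$ | Known costs of one pull |
| $\xi_1>\dots>\xi_M=0$ | Known bias bounds, with $\lvert\mu_{i,m}-\mu_{i,M}\rvert\le\xi_m$ |
| $\Delta_i:=\mu_{1,M}-\mu_{i,M}>0$ | Gap of arm $i\neq1$; arm 1 is the unique best arm |
| $\hat\mu_{i,m,t}$ | Average of the first $t$ samples of arm $i$ at fidelity $m$ |
| $T_{i,m}$ | Total number of pulls of arm $i$ at fidelity $m$ |
| $c_i:=\sum_m\lambda_mT_{i,m}$ | Cost spent on arm $i$ |
| $c(\tau):=\sum_i c_i$ | Total cost at the stopping time $\tau$ |

With $\log_+ y:=\max\{\log y,0\}$, define

$$
B(t):=\sqrt{\frac{2\sigma^2\log(4KMt^2/\delta)}{t}},
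\qquad
L(x):=\log_+\frac{128KM\sigma^2}{\delta x^2}.
$$

**Algorithm 1** (IISE [1]). Start with the active set $S=[K]$ in phase $m=1$. In round $t=1,2,\dots$ of phase $m$:

1. Pull every arm of $S$ once at fidelity $m$.
2. Remove every $i\in S$ for which some $j\in S$ has $\hat\mu_{j,m,t}-\hat\mu_{i,m,t}\ge 2B(t)+2\xi_m$.
3. If a single arm remains, return it.
4. If $4B(t)\le\alpha_m$, go to round 1 of phase $m+1$.

The thresholds chosen in [1, Equation (8)] can be written as

$$
\alpha_m:=\theta_m\sqrt{\lambda_m},
\qquad
\theta_m:=\max_{k>m}\frac{4(\xi_m-\xi_k)}{\sqrt{\lambda_k}-\sqrt{\lambda_m}}\quad(m<M),
\qquad \theta_M:=0. \tag{2}
$$

Since $16\,\theta_m^{-2}=\min_{k>m}(\sqrt{\lambda_k}-\sqrt{\lambda_m})^2/(\xi_m-\xi_k)^2$, the following is exactly Assumption 1 of [1].

**Assumption 1** (Costs and biases). *For every $k\in[M-1]$, we have $\sum_{m<k}\theta_m^{-2}\le\theta_k^{-2}$.*

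## 3 Upper Bound

### 3.1 Proof of the main theorem

We first count pulls. This is the usual successive elimination argument [2], with the bias added as in [1].

**Lemma 1** (Number of pulls). *Run IISE with any thresholds $\alpha_1,\dots,\alpha_{M-1}>0$ and $\alpha_M=0$. With probability at least $1-\delta$, arm 1 is never removed, and for all $i\ne1$ and $m\in[M]$:*

*(a) if $\alpha_m\le\Delta_i-4\xi_m$, then arm $i$ is not pulled after phase $m$;*

*(b) if $0<x\le\max\{\alpha_m,\Delta_i-4\xi_m\}$, then $T_{i,m}\le 1+128\sigma^2L(x)/x^2$.*

*Proof.* Draw all samples in advance. The subgaussian tail bound gives

$$
\mathbb P\big(|\hat\mu_{i,m,t}-\mu_{i,m}|\ge B(t)\big)\le 2e^{-tB(t)^2/(2\sigma^2)}=\frac{\delta}{2KMt^2}.
$$

These probabilities sum to less than $\delta$. Hence, with probability at least $1-\delta$, for all $i\ne1$, $m$ and $t$,

$$
\big|\hat\mu_{1,m,t}-\hat\mu_{i,m,t}-\Delta_i\big|<2B(t)+2\xi_m. \tag{3}
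$$

By (3), no arm ever removes arm 1. Also by (3), arm 1 removes an active arm $i$ whenever $\Delta_i\ge4B(t)+4\xi_m$. Thus

$$
\text{arm } i \text{ is not pulled after a round in which } 4B(t)\le\Delta_i-4\xi_m. \tag{4}
$$

IISE moves on from phase $m$ only when $4B(t)\le\alpha_m$, so (a) follows.

For (b), suppose that arm $i$ is pulled in round $t+1\ge2$ of phase $m$. Step 4 and (4) give $4B(t)>x$. Put $v:=128\sigma^2/x^2$. Squaring and using $\log y\le y/2$, we get

$$
t<\frac v4\log\frac{4KMt^2}{\delta}
\le\frac v2\log\frac{KMv}{\delta}+\frac v2\log\frac{2t}{v}
\le\frac v2L(x)+\frac t2 .
$$

Hence $t<vL(x)$. □

The next lemma is the only place where the formula for $\theta_m$ is used.

**Lemma 2** (Supporting line). *Let $r>0$, and let $n$ minimize $4\xi_m+r\sqrt{\lambda_m}$ over $m\in[M]$. Then $\theta_n\le r$, and $\theta_m\ge r$ for every $m<n$.*

*Proof.* For every $m\neq n$, minimality gives

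$$
4(\xi_n-\xi_m)\le r\big(\sqrt{\lambda_m}-\sqrt{\lambda_n}\big).
$$

Divide by $\sqrt{\lambda_m}-\sqrt{\lambda_n}$. For $m>n$, this shows that every ratio in the maximum defining $\theta_n$ is at most $r$ (recall that $\theta_M=0$). For $m<n$ the inequality reverses, and shows that the ratio with $k=n$ in the maximum defining $\theta_m$ is at least $r$. □

We can now prove (1) in explicit form. For $i\ne1$, let $n_i$ be the smallest fidelity attaining the minimum that defines $H_i$, and put

$$
L_i:=\max\big\{L(\alpha_1),\dots,L(\alpha_{n_i-1}),\,L(\Delta_i-4\xi_{n_i})\big\}.
$$

**Theorem 1** (Theorem 3 of [1]). *Suppose that Assumption 1 holds, and run IISE with the thresholds (2). With probability at least $1-\delta$, it returns arm 1 and*

$$
c(\tau)\le 2\sum_{i=2}^K\Big(384\,H_iL_i+\sum_{m\le n_i}\lambda_m\Big). \tag{5}
$$

*Moreover, $H_i\le\lambda_M\sigma^2/\Delta_i^2$ for every $i\neq1$.*

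*Proof.* Work on the event of Lemma 1. Fix $i\ne1$, and write $n:=n_i$ and

$$
r:=\frac{\sigma}{\sqrt{H_i}}=\max_{m\in[M]}\frac{\Delta_i-4\xi_m}{\sqrt{\lambda_m}} .
$$

Then $4\xi_m+r\sqrt{\lambda_m}\ge\Delta_i$ for all $m$, with equality at $m=n$. So Lemma 2 applies.

Its first conclusion gives $\alpha_n\le r\sqrt{\lambda_n}=\Delta_i-4\xi_n$. By Lemma 1(a), arm $i$ is not pulled after phase $n$. Apply Lemma 1(b) with $x=r\sqrt{\lambda_n}$ in phase $n$, and with $x=\theta_m\sqrt{\lambda_m}$ in each phase $m<n$:

$$
c_i\le128\sigma^2L_i\Big(r^{-2}+\sum_{m<n}\theta_m^{-2}\Big)+\sum_{m\le n}\lambda_m. \tag{6}
$$

If $n>1$, Assumption 1 and the second conclusion of Lemma 2 give

$$
\sum_{m<n}\theta_m^{-2}\le2\theta_{n-1}^{-2}\le2r^{-2}. \tag{7}
$$

So the first term of (6) is at most $384\,\sigma^2r^{-2}L_i=384\,H_iL_i$.

Every suboptimal arm is therefore pulled finitely often, and IISE stops and returns arm 1. Arm 1 is pulled in the same rounds as the last arm removed, so $c(\tau)\le2\sum_{i\ge2}c_i$. This proves (5). The final claim follows by taking $m=M$ in the definition of $H_i$. □

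### 3.2 Remarks on the $\widetilde O$ notation

The proof is complete. Here we check that (5) contains nothing beyond what the notation in (1) suppresses in [1].

**Logarithms.** In [1], $m_i$ is the first $m$ with $\Delta_i\ge4\xi_m+\alpha_m$. We showed that $n_i$ satisfies this inequality. For $m<n_i$, the choice of $n_i$ and Lemma 2 give $\Delta_i<4\xi_m+r\sqrt{\lambda_m}\le4\xi_m+\alpha_m$. Hence $m_i=n_i$, and $L_i$ is the largest of the logarithms in the pull counts of [1], truncated at zero. Since each argument of $L$ in $L_i$ is at least $r\sqrt{\lambda_1}$, we also have

$$
L_i\le\log_+\frac{128KMH_i}{\lambda_1\delta}.
$$

**Rounding.** The term $\sum_{m\le n_i}\lambda_m$ pays for one pull per phase and does not depend on $\delta$. It corresponds to the ceilings in the pull counts of [1], which are absorbed there into the $O(\cdot)$. A bound valid for all parameter values needs some such term, because the first round costs $K\lambda_1$ even as $\sigma\to0$.

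Under the usual normalization $\Delta_i\le C\sigma$, this term is itself $\widetilde O(H_i)$. Indeed, each summand is at most $\lambda_{n_i}\le C^2H_i$. Assumption 1 makes the partial sums of $\theta_m^{-2}$ at least double at each step, so (7) gives $n_i\le3+\log_2(\theta_1^2H_i/\sigma^2)$ whenever $n_i>1$.

**Arbitrary thresholds.** Multiplying the bounds of Lemma 1(b) by $\lambda_m$ and summing over $m\le m_i$ also gives Theorem 2 of [1], with the same convention on rounding.

### 3.3 Remarks on Assumption 1

Assumption 1 entered the proof only in (7). Without it, Lemma 2 still bounds each $\theta_m^{-2}$ in (6) by $r^{-2}$. Thus (5) holds without Assumption 1 if $384$ is replaced by $128M$.

It is suggested in [1] that the fidelities can be thinned in advance until the assumption holds. Removing fidelities may increase $H_i$, however. Lemma 2 gives a selection rule that controls this loss.

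**Proposition 1** (Dyadic selection). *For $j\in\mathbb Z$, let $m(j)$ be the smallest minimizer of $4\xi_m+2^j\sqrt{\lambda_m}$, and let $F:=\{m(j):j\in\mathbb Z\}$. Run IISE with the thresholds (2), treating $F$ as the whole set of fidelities. Without Assumption 1, with probability at least $1-\delta$, it returns arm 1 and*

$$
c(\tau)\le2\sum_{i=2}^K\Big(1920\,H_iL_i'+\sum_{m\in F,\ m\le n_i'}\lambda_m\Big).
$$

*Here primed quantities are computed on $F$, while $H_i$ is computed on all $M$ fidelities.*

*Proof.* We have $m(j)=M$ for all sufficiently negative $j$, so $F$ contains the exact fidelity. The proof of Theorem 1, apart from (7), therefore applies to $F$. Fix $i\ne1$. It remains to bound the bracket in (6), computed on $F$, by $15r^{-2}$.

Choose $j$ with $r/2<2^j\le r$. Then

$$
4\xi_{m(j)}+2^j\sqrt{\lambda_{m(j)}}\le4\xi_{n_i}+r\sqrt{\lambda_{n_i}}=\Delta_i,
$$

so $r'\ge2^j>r/2$.

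Number the elements of $F$ in increasing order, and let $p_m$ be a power of two that selects the $m$-th one. Lemma 2, applied within $F$, gives $p_m\ge\theta'_m\ge p_{m+1}$. The $p_m$ are distinct powers of two, so

$$
\theta_m'\ge p_{m+1}\ge2p_{m+2}\ge2\theta'_{m+2}.
$$

Lemma 2 also gives $\theta_m'\ge r'$ for $m<n_i'$. Summing one geometric series over the odd indices and one over the even indices, we obtain

$$
(r')^{-2}+\sum_{m<n_i'}(\theta'_m)^{-2}\le\Big(1+2\cdot\frac43\Big)(r')^{-2}\le15\,r^{-2}. \qquad\square
$$

## 4 Near-Optimal and Order-Aware Identification

Two further bounds of [1] follow from the same proof.

**Near-optimal identification** [1, Theorem 4]. Fix $\epsilon>0$. Before step 4, let IISE also stop and return $S$ if $4B(t)+4\xi_m\le\epsilon$. By (3), every suboptimal arm that survives this round has $\Delta_i<4B(t)+4\xi_m\le\epsilon$. The cost analysis used the gaps only through (4), which now holds with $\max\{\Delta_i,\epsilon\}$ in place of $\Delta_i$. So, under Assumption 1 and with probability at least $1-\delta$, all returned arms are $\epsilon$-optimal and (5) holds with this substitution.

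**Order-aware identification** [1, Theorem 5]. Suppose that known numbers $\gamma_1>\dots>\gamma_M=0$ satisfy

$$
(\mu_{i,m}-\mu_{i,M})-(\mu_{j,m}-\mu_{j,M})\le\gamma_m\qquad\text{for all } i,j,m.
$$

The bias bounds were applied to the means only to obtain (3), which now holds with $\gamma_m/2$ in place of $\xi_m$. Theorem 1 therefore remains true after this substitution in the algorithm, the thresholds, Assumption 1 and the bound. The resulting algorithm is IISE-$\gamma$ of [1].

## 5 Related Works

The multi-fidelity bandit model is due to Kandasamy et al. [3], who studied regret. The algorithm, thresholds, assumption and main theorem considered here are those of Poiani, Metelli and Restelli [1]. Lemma 1 condenses their Lemmas 2–5, which follow Even-Dar et al. [2]. It replaces the inversion lemma they cite with the standard device of bounding a logarithm by a linear function. The first inequality in (7) is also theirs. The simplification lies in Lemma 2 and its use at the minimizer. That lemma is an elementary fact about supporting lines, and our contribution is to recognize the thresholds and $H_i$ as slopes to which it applies.

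Later works analyze different algorithms. Wang et al. [4] select fidelities by a ratio of gap to square-root cost, similar to our $r$, within an LUCB scheme that needs prior bounds on the two largest means. Poiani et al. [5] dispense with Assumption 1 through a gradient-based algorithm for exponential families, whose expected cost is optimal as $\delta\to0$. We make no such optimality claim for IISE. Dyadic grids like the one in Proposition 1 are a common tool. Lu et al. [6] and Chen and Chen [7] use them for target precisions in two-fidelity problems.
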